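# Exact Minimax Rates for Importance Labeling in RKHS

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are costly, a learner can collect $N$ unlabeled inputs and choose $n$ of them to be labeled. We study this importance labeling problem for least squares regression in a reproducing kernel Hilbert space (RKHS), under the usual source and capacity conditions and with an unknown input distribution. Murata and Suzuki (2021) obtained a fast low-noise rate, up to logarithmic factors, for smoothness $r\le1$ and sufficiently large $N$. We determine the minimax risk up to constant factors for all $n\le N$ and all $r>0$, uniformly in the noise level. The upper bound is attained by a multistage gradient method that selects its points before seeing any label. The lower bound holds against all sequentially adaptive learners. As a consequence we find the exact amount of unlabeled data that the fast rate requires. For rough targets it is polynomially smaller than the amount previously known to suffice.

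## 1 Introduction

The accuracy of a supervised learner is limited by the number of labels it can afford. Inputs are usually cheaper than labels, so it is natural to gather a pool of inputs and label only the informative ones. Murata and Suzuki (2021) call this *importance labeling* and analyze it for regression in an RKHS. Let $r\le1$ be the smoothness of the target, $\alpha>1$ the decay exponent of the eigenvalues, and $\sigma^2$ the noise level. Their algorithm CRED-GD has error

$$
\widetilde O\big(n^{-2r\alpha}+(\sigma^2/n)^{\beta}\big),\qquad \beta=\frac{2r\alpha}{2r\alpha+1},
$$

conditionally on a high-probability event, provided that the pool is large enough. For $\sigma=0$ their analysis needs $N=\widetilde\Omega(n^\alpha)$.

This leaves open what can be achieved with a smaller pool, whether the logarithms are needed, what happens for $r>1$, and whether it helps to choose queries using earlier labels. We answer all four questions. For $r\le1$ and labels bounded by $M$, the minimax risk has exact order

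$$
n^{-2r\alpha}+\Big(\frac{\sigma^2}{n}\Big)^{\beta}
+\min\Big\{N^{-2r}+\Big(\frac{\sigma^2}{N}\Big)^{\frac{2r}{2r+1}},\ \Big(\frac{M^2}{N}\Big)^{\beta}\Big\}. \tag{1}
$$

For $r>1$ there is one more term, which depends on $n$ and $N$ jointly.

### Main Contributions

- We propose MTC-GD (Multistage Trace Contribution Gradient Descent). It measures the importance of a point by a diagonal entry of a fractional power of a Gram matrix. The labeled set does not depend on the regularization parameter, so changing that parameter costs no new labels.
- We bound its expected error for all $n\le N$ and $r>0$, with no logarithmic factor and no conditioning (Theorem 4.4).
- We prove a matching lower bound for every learner, including those that query adaptively (Theorem 5.1).
- We find the necessary and sufficient pool size for the noiseless rate $n^{-2r\alpha}$ (Corollary 5.2). For $r\le1$ it is $n^{\min\{\alpha,\,2r\alpha+1\}}$.

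Table 1 places these results beside the closest earlier ones.

| Method | Generalization error | Conditions |
|---|---|---|
| KTR³ (Jun et al., 2019) | $\min\{n^{-2r}+(\sigma^2/n)^{\frac{2r}{2r+1}},(M^2/n)^\beta\}$ | $r\le1/2$, uniform labeling |
| Multilevel Monte Carlo (Krieg, 2019) | $n^{-2r\alpha}$ | $\sigma=0$, known input distribution, arbitrary query points |
| CRED-GD (Murata and Suzuki, 2021) | $(n^{-2r\alpha}+(\sigma^2/n)^\beta)\,\mathrm{polylog}(n/\delta)$ | $r\le1$, large $N$, given an event of probability $1-\delta$ |
| **MTC-GD (this paper)** | $O(\Psi)$ | all $r>0$, all $N\ge n$ |
| **Any learner (this paper)** | $\Omega(\Psi)$ | all $r>0$, all $N\ge n$ |

*Table 1: Error bounds. The rate $\Psi$ is given in Definition 4.1 and equals (1) for $r\le1$.*

### Related Work

**Supervised Learning.** The rate $n^{-\beta}$ at constant noise goes back to Caponnetto and De Vito (2007). Jun et al. (2019) extended it to rough targets by clipping predictions and charging the remaining error to leverage scores, an idea that we reuse. For $r\le1/2$, the last term of (1) is their upper bound for $N$ *labeled* examples. Mourtada and Rosasco (2022) showed that exchangeability can replace matrix concentration in the analysis of ridge regression, and Lemmas A.1 and A.2 are in the spirit of their work. DeVore et al. (2025) obtained rates for Besov classes that are sharp uniformly in the noise level.

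**Active Learning.** The closest work is that of Murata and Suzuki (2021), whose problem and assumptions we adopt. Their scores are ridge leverage scores (Alaoui and Mahoney, 2015). Chen and Price (2019) determined the labeled and unlabeled sample complexities of relative-error regression in finite dimension. Devvrit et al. (2021) approximately minimize the kernel ridge objective on a fixed pool with a number of labels linear in the effective dimension. These results do not give the population risk as a function of $(n,N,\sigma)$ under source and capacity conditions. Our lower bound uses Assouad's method in the form suited to adaptive measurements, as in Arias-Castro et al. (2013).

**Optimal Sampling.** For a known distribution and exact function values, Krieg (2019) gave a method with the optimal rate and no logarithm, refining Wasilkowski and Woźniakowski (2007). We borrow its structure, in which the budget doubles at each stage and the previous error is contracted by a constant factor. That method uses the population eigenfunctions, which our learner does not know. Krieg and Ullrich (2026) survey this area.

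**Importance Sampling and Semi-Supervised Learning.** Importance sampling for stochastic gradients was studied by Needell et al. (2014), and it was combined with preconditioning by Yang et al. (2016) and Gruhlke et al. (2024). Ji et al. (2012) regress on eigenfunctions estimated from unlabeled data. We use such a regression to pass from one stage to the next.

## 2 Problem Settings and Assumptions

### 2.1 Kernel Regression with Importance Labeling

Let $\rho$ be an unknown distribution on $\mathcal X\times\mathbb R$, with input marginal $\rho_{\mathcal X}$ and regression function $f_*(x)=\mathbb E[y\mid x]$. Let $K$ be a known measurable kernel with separable RKHS $H$.

A pool of $N$ pairs is drawn i.i.d. from $\rho$. A *learner* sees all $N$ inputs, requests at most $n$ of the labels, where $1\le n\le N$, and returns a function $\hat f$. It may randomize, and each request may depend on earlier answers. Its generalization error is $\mathbb E\|\hat f-f_*\|^2$, where $\|\cdot\|$ is the norm of $L^2(\rho_{\mathcal X})$.

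**Notation.** Let $K_x=K(x,\cdot)$ and $\Sigma=\mathbb E[K_x\otimes K_x]$, and let $\mathcal L$ be the integral operator of $K$ on $L^2(\rho_{\mathcal X})$. We write $T_\lambda=T+\lambda I$. The effective dimension is $\mathcal N(\lambda)=\mathrm{Tr}(\Sigma\Sigma_\lambda^{-1})$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $r,\alpha,Q$ below and, in upper bounds, on the constant $\epsilon$ of the algorithm.

### 2.2 Theoretical Assumptions

**Assumption 1 (Bounded features).** $K(x,x)\le1$ for all $x$.

**Assumption 2 (Smoothness).** $f_*=\mathcal L^r\phi$ with $r>0$ and $\|\phi\|\le R$.

**Assumption 3 (Eigenvalue decay).** $\mathrm{Tr}(\Sigma^{1/\alpha})\le Q$ with $\alpha>1$ and $Q\ge1$.

**Assumption 4 (Labels).** $\mathbb E(y-f_*(x))^2\le\sigma^2$, and $|y|\le M$ almost surely.

These are the assumptions of Murata and Suzuki (2021), with the kernel rescaled and the restriction $r\le1$ removed. Since $t/(t+\lambda)\le(t/\lambda)^{1/\alpha}$ for $t\ge0$, we have

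$$
\mathcal N(\lambda)\le D(\lambda):=Q\lambda^{-1/\alpha}. \tag{2}
$$

For the minimax statements we normalize to $R=1$ and $0\le\sigma\le1\le M$. This can always be arranged by enlarging $R$ and $M$ and rescaling the labels. Let $\mathcal P_K$ be the class of distributions satisfying Assumptions 2–4 with these parameters.

## 3 Proposed Algorithm

**Underlying Ideas.** The usual analysis of importance sampling shows that an empirical covariance is spectrally close to $\Sigma_\lambda$. This costs a logarithm, and in general it is impossible when $N\lambda\ll1$. We avoid it in three ways.

First, the empirical covariance is used as a preconditioner for stochastic gradient steps on fresh points. The steps then control the population error directly.

Second, points whose leverage is too large for a stable step are skipped. Exchangeability shows that they are rare, and clipping limits their cost.

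Third, each stage starts by refitting the previous predictor on the leading empirical eigenfunctions. This uses no labels. It removes the rough part of the earlier error, so that arbitrary smoothness can be exploited.

**Concrete Algorithm.** A stage takes a predictor $g$, a level $\lambda>0$, an even integer $m\ge2$ and a label budget $b>0$. It uses $2m$ new pool points: *references* $x'_1,\dots,x'_m$ and *candidates* $x_1,\dots,x_m$. Define

$$
\hat\Sigma=\frac1m\sum_{i=1}^mK_{x'_i}\otimes K_{x'_i},\qquad
\hat P=\mathbf 1_{[\lambda,\infty)}(\hat\Sigma),\qquad
\ell(x)=\langle K_x,\hat\Sigma_\lambda^{-1}K_x\rangle_H .
$$

For $x\in\mathcal X$, put $x'_0=x$ and $G_x=\big(K(x'_i,x'_j)/m\big)_{i,j=0}^m$. The *trace contribution* of $x$ and its labeling probability are

$$
\omega(x)=\big[G_x^{1/\alpha}\big]_{00},\qquad q(x)=\min\{1,\ \epsilon b\,\omega(x)/Q\}.
$$

Throughout, $\epsilon$ is a fixed constant with $0<\epsilon\le2^{-2r\alpha}/18$.

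> **Algorithm 1: Stage$(g,\lambda,m,b)$**
>
> 1. Draw $\chi_t\sim\mathrm{Bernoulli}(q(x_t))$ independently for $t=1,\dots,m$.
> 2. If $\sum_t\chi_t>b$, return $g$. Otherwise request $y_t$ for each $t$ with $\chi_t=1$.
> 3. Let $w_1$ minimize $\sum_{i=1}^m(w(x'_i)-g(x'_i))^2$ over the range of $\hat P$.
> 4. Set $\eta=1/(\epsilon m)$. For $t=1,\dots,m$: if $\chi_t=1$ and $\eta\ell(x_t)\le1/2$, set
> $$w_{t+1}=w_t-\frac{\eta}{q(x_t)}\,(w_t(x_t)-y_t)\,\hat\Sigma_\lambda^{-1}K_{x_t},$$
> and otherwise set $w_{t+1}=w_t$.
> 5. Return $\bar w=m^{-1}\sum_{t=1}^mw_t$, clipped pointwise to $[-M,M]$.

> **Algorithm 2: MTC-GD$(\lambda)$**
>
> 1. Set $g=0$ and $J=\max\{0,\lfloor\log_2n\rfloor-2\}$.
> 2. For $j=J,J-1,\dots,1$, replace $g$ by Stage$(g,\lambda_j,m_j,b_j)$, where
> $$\lambda_j=2^{\alpha j}\lambda,\qquad m_j=2\lfloor2^{-j-2}N\rfloor,\qquad b_j=2^{-j}n .$$
> 3. Return $\hat f=g$.

Since $\sum_j2m_j\le N$ and $\sum_jb_j\le n$, both budgets are respected on every run.

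**Remark (Labels are requested once).** The selected set depends only on the inputs, the coins and $(n,\alpha,Q,\epsilon)$. It does not depend on $\lambda,\sigma,R,M$ or any label, and the choice of $\epsilon$ needs only an upper bound on $r$. In CRED-GD, the sampling distribution changes with the regularization level.

**Remark (Computation).** The vector $\hat\Sigma_\lambda^{-1}K_x$ lies in the span of $K_x$ and the reference features. Every step therefore reduces to linear algebra on Gram matrices and takes time polynomial in $N$.

## 4 Generalization Error Analysis

The proofs for this section are in Appendix B. We first analyze one stage.

Let $(\mu_i,e_i)$ be the eigenpairs of $\Sigma$ with $\mu_i>0$ and $\|e_i\|_H=1$. Then $\mu_i\le1$, and Assumption 2 gives $f_*=\sum_i\mu_i^{r-1/2}\phi_ie_i$ in $L^2(\rho_{\mathcal X})$ with $\sum_i\phi_i^2\le R^2$. Define a comparison function and the bias of a stage by

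$$
u=\sum_{\mu_i\ge2\lambda}\mu_i^{r-1/2}\phi_ie_i,\qquad
\mathcal B(\lambda,m)=\|u-f_*\|^2+\lambda\,\mathbb E\|(I-\hat P)u\|_H^2 .
$$

The sum defining $u$ is finite. For $r>1$, put

$$
\zeta=\min\{2r-2,1\},\qquad\theta=1+\zeta(1-1/\alpha).
$$

**Proposition 4.1 (Bias bound).** *Suppose that Assumptions 1–3 hold, and that $r\le1/2$ or $m\lambda\ge2$. Then*

$$
\mathcal B(\lambda,m)\le(4^r+48)R^2\lambda^{2r}+\mathbf 1_{\{r>1\}}\frac{96R^2Q^\zeta\lambda^\theta}{m}.
$$

The last term is the cost of estimating eigenspaces from the pool.

**Proposition 4.2 (Variance bound).** *Suppose that Assumptions 1–4 hold and $b\ge4D(\lambda)/\epsilon^2$. For any fixed $g\in L^2(\rho_{\mathcal X})$, the output $g^+$ of Algorithm 1 satisfies*

$$
\mathbb E\|g^+-f_*\|^2\le9\epsilon\|g-f_*\|^2+3\mathcal B(\lambda,m)+\frac{4\sigma^2D(\lambda)}{\epsilon^2b}+\frac{16W}{\epsilon m}
$$

*with $W=M^2D(\lambda)$. If $m\lambda\ge2/\epsilon$, the bound also holds with $W=\sigma^2/\lambda$.*

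Chaining the stages gives a bound for every admissible $\lambda$.

**Proposition 4.3.** *Suppose that Assumptions 1–4 hold and $n\ge4D(\lambda)/\epsilon^2$. If $r>1/2$, suppose also that $N\lambda\ge8/\epsilon$. Then MTC-GD$(\lambda)$ satisfies*

$$
\mathbb E\|\hat f-f_*\|^2\le C\Big(R^2\lambda^{2r}+\frac{\sigma^2D(\lambda)}{n}+\frac{W(\lambda)}{N}+\mathbf 1_{\{r>1\}}\frac{R^2Q^\zeta\lambda^\theta}{N}\Big), \tag{3}
$$

*where $C$ depends only on $r,\alpha,\epsilon$. Here $W(\lambda)=\min\{\sigma^2/\lambda,M^2D(\lambda)\}$ if $N\lambda\ge8/\epsilon$, and $W(\lambda)=M^2D(\lambda)$ otherwise.*

**Definition 4.1 (Rate and optimal level).** Let $\Psi=\Psi_{\rm lab}+\Psi_{\rm pool}+\Psi_{\rm mix}$, where

$$
\Psi_{\rm lab}=n^{-2r\alpha}+\Big(\frac{\sigma^2}n\Big)^\beta,\qquad
\Psi_{\rm pool}=\min\Big\{N^{-2r}+\Big(\frac{\sigma^2}N\Big)^{\frac{2r}{2r+1}},\Big(\frac{M^2}N\Big)^\beta\Big\}.
$$

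For $r\le1$ let $\Psi_{\rm mix}=0$. For $r>1$ let

$$
\Psi_{\rm mix}=\frac{\nu^\theta}{N},\qquad
\nu=\max\Big\{n^{-\alpha},\ \frac1N,\ \Big(\frac{\sigma^2N}{n}\Big)^{\frac{\alpha}{\theta\alpha+1}},\ \sigma^{\frac2{\theta+1}}\Big\}.
$$

Put $c_0=(4Q/\epsilon^2)^\alpha$ and $\bar\lambda=(\Psi_{\rm lab}+\Psi_{\rm pool})^{1/(2r)}$. The optimal level is $\lambda_*=c_0\bar\lambda$ for $r\le1$, and $\lambda_*=c_0\min\{\bar\lambda,\nu\}$ for $r>1$.

**Theorem 4.4 (Generalization error of MTC-GD).** *Let $r>0$, $\alpha>1$, $1\le n\le N$ and $0\le\sigma\le1\le M$. For every kernel satisfying Assumption 1, MTC-GD$(\lambda_*)$ satisfies*

$$
\sup_{\rho\in\mathcal P_K}\mathbb E\|\hat f-f_*\|^2\lesssim\Psi .
$$

**Large Pools.** As $N\to\infty$, $\Psi$ tends to $\Psi_{\rm lab}$. This is the rate of CRED-GD without the logarithms, the conditioning or the restriction $r\le1$.

**Small Pools.** The variance bound behind the theorem of Murata and Suzuki (their Proposition 4.3) requires $N=\widetilde\Omega(1/\lambda)$. For $r\le1/2$, Proposition 4.3 above has no such requirement. For example, let $\alpha=10$, $r=1/10$, $\sigma=0$ and $M=1$. Then MTC-GD reaches error $O(n^{-2})$ with $n^3$ unlabeled points, where the earlier analysis needs $\widetilde\Omega(n^{10})$.

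## 5 Minimax Lower Bound and the Required Pool Size

No term of $\Psi$ can be improved. The proofs for this section are in Appendix C.

**Theorem 5.1 (Lower bound).** *Let $K$ be the linear kernel on the unit ball of $\ell^2$. For all $r>0$, $\alpha>1$, $1\le n\le N$ and $0\le\sigma\le1\le M$, every learner satisfies*

$$
\sup_{\rho\in\mathcal P_K}\mathbb E\|\hat f-f_*\|^2\gtrsim\Psi .
$$

*Consequently, with the outer supremum taken over kernels satisfying Assumption 1,*

$$
\mathfrak R(n,N):=\sup_K\ \inf_{\rm learners}\ \sup_{\rho\in\mathcal P_K}\mathbb E\|\hat f-f_*\|^2\asymp\Psi .
$$

In particular, choosing queries from earlier labels improves the minimax risk by at most a constant factor.

**Corollary 5.2 (Necessary and sufficient pool size).** *Let $\sigma=0$ and fix $M$. Then $\mathfrak R(n,N)=O(n^{-2r\alpha})$ if and only if $N=\Omega(n^\gamma)$, where*

$$
\gamma=\begin{cases}
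2r\alpha+1,&0<r\le\frac{\alpha-1}{2\alpha},\\
\alpha,&\frac{\alpha-1}{2\alpha}\le r\le1,\\
\alpha+2(r-1),&1\le r\le\frac32,\\
2(r-1)\alpha+1,&r\ge\frac32 .
\end{cases}
$$

**Example.** For $r\le1$ we have $\mathfrak R(n,N)\asymp\Psi_{\rm lab}+\mathfrak R(N,N)$, so the shortage of labels and the shortage of inputs act separately. This fails for $r>1$. Take $r=\alpha=2$, $\sigma=0$ and $N=n^3$. With $n$ labels and an unlimited pool the risk has order $n^{-8}$. With all $N$ points labeled it has order $n^{-15/2}$. Under both constraints it has order $n^{-6}$.

## 6 Extension to Other Noise and Capacity Conditions

The proofs for this section are in Appendix D.

Assumption 4 bounds the noise only on average over $x$. The term $(\sigma^2/N)^{2r/(2r+1)}$ comes from noise concentrated on rare inputs. The proof of Murata and Suzuki bounds the noise of the pool by a term of order $\sigma^2D(\lambda)/N$, which corresponds to a bound on the conditional variance. We also obtain the exact rate in that model, for their range of $r$.

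**Theorem 6.1.** *Let $r\le1$, and restrict $\mathcal P_K$ to distributions with $\mathrm{Var}(y\mid x)\le\sigma^2$ almost surely. Then the minimax risk has order*

$$
\Psi'=\Psi_{\rm lab}+\min\{N^{-2r},(M^2/N)^\beta\},
$$

*and MTC-GD attains it.*

Assumption 3 just fails for eigenvalues of exact order $i^{-\alpha}$. The next result covers them, using a score that depends on $\lambda$.

**Theorem 6.2.** *Theorems 4.4, 5.1 and 6.1 remain true when Assumption 3 is weakened to (2) for all $\lambda>0$, provided that Algorithm 1 uses $\omega(x)=\lambda^{1/\alpha}\ell(x)/(m+\ell(x))$.*

## Conclusion and Future Work

We determined the minimax risk of importance labeling in an RKHS as a function of the label budget, the pool size and the noise level, for every smoothness. A multistage gradient method with a single batch of queries attains it.

Our constants are not optimized and grow quickly with $r\alpha$, and we have not evaluated the method numerically. As in earlier work, the optimal level $\lambda_*$ depends on the problem parameters. Choosing it from the data, and proving equally sharp high-probability bounds, are natural next steps.

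## References

- A. Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.
- E. Arias-Castro, E. Candès and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
- X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.
- C. Davis and W. Kahan. The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.*, 1970.
- R. DeVore, R. Nowak, R. Parhi, G. Petrova and J. Siegel. Optimal recovery meets minimax estimation. arXiv:2502.17671, 2025.
- F. Devvrit, N. Rajaraman and P. Awasthi. Semi-supervised active regression. arXiv:2106.06676, 2021.
- R. Gruhlke, A. Nouy and P. Trunschke. Optimal sampling for stochastic and natural gradient descent. arXiv:2402.03113, 2024.
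- M. Ji, T. Yang, B. Lin, R. Jin and J. Han. A simple algorithm for semi-supervised learning with improved generalization error bound. *ICML*, 2012.
- K.-S. Jun, A. Cutkosky and F. Orabona. Kernel truncated randomized ridge regression: optimal rates and low noise acceleration. *NeurIPS*, 2019.
- D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.*, 2019.
- D. Krieg and M. Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.
- J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.
- T. Murata and T. Suzuki. Gradient descent in RKHS with importance labeling. *AISTATS*, 2021. arXiv:2006.10925.
- D. Needell, R. Ward and N. Srebro. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *NeurIPS*, 2014.
- G. Wasilkowski and H. Woźniakowski. The power of standard information for multivariate approximation in the randomized setting. *Math. Comp.*, 2007.
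- J. Yang, Y.-L. Chow, C. Ré and M. Mahoney. Weighted SGD for $\ell_p$ regression with randomized preconditioning. *SODA*, 2016.

## Appendix A: Auxiliary Results

Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and concave with $\varphi(0)=0$. For a positive compact operator $T$ and any orthonormal basis $(v_i)$, Jensen's inequality applied to each $\langle v_i,\varphi(T)v_i\rangle$ gives

$$
\mathrm{Tr}\,\varphi(T)\le\sum_i\varphi(\langle v_i,Tv_i\rangle). \tag{4}
$$

**Lemma A.1 (Scores).** *For every $x$ and every $\lambda>0$,*

$$
\frac{\ell(x)}{m+\ell(x)}\le\lambda^{-1/\alpha}\omega(x).
$$

*If $x\sim\rho_{\mathcal X}$ is independent of the references, then $\mathbb E\,\omega(x)\le Q/m$, where the expectation is over $x$ and the references.*

*Proof.* Let $V:\mathbb R^{m+1}\to H$ have columns $K_{x'_i}/\sqrt m$ for $i=0,\dots,m$. Then $G_x=V^*V$ and $T:=VV^*=\hat\Sigma+K_x\otimes K_x/m$. We have $G_x(G_x+\lambda I)^{-1}=V^*T_\lambda^{-1}V$, so the Sherman–Morrison formula gives

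$$
[G_x(G_x+\lambda I)^{-1}]_{00}=\frac1m\langle K_x,T_\lambda^{-1}K_x\rangle_H=\frac{\ell(x)}{m+\ell(x)} .
$$

The first claim now follows from $t/(t+\lambda)\le(t/\lambda)^{1/\alpha}$.

For the second, the $m+1$ points are exchangeable and $\mathbb ET=\frac{m+1}m\Sigma$. Apply (4) in an eigenbasis of $\Sigma$, then Jensen's inequality, then $\varphi(ct)\le c\varphi(t)$ for $c\ge1$:

$$
\mathbb E[\varphi(G_x)]_{00}=\frac{\mathbb E\,\mathrm{Tr}\,\varphi(T)}{m+1}\le\frac1{m+1}\sum_i\varphi\Big(\frac{m+1}m\mu_i\Big)\le\frac{\mathrm{Tr}\,\varphi(\Sigma)}m. \tag{5}
$$

Take $\varphi(t)=t^{1/\alpha}$. ∎

**Lemma A.2 (Expected inverse).** *Let $\tilde\Sigma$ be the empirical covariance of $k$ i.i.d. inputs, where $k\lambda\ge1$. For every fixed $z\in H$,*

$$
\mathbb E\langle z,\tilde\Sigma_\lambda^{-1}z\rangle_H\le2\langle z,\Sigma_\lambda^{-1}z\rangle_H .
$$

*Proof.* Put $h=\Sigma_\lambda^{-1}z$ and $d=(\Sigma-\tilde\Sigma)h$. Then $z=\tilde\Sigma_\lambda h+d$, so

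$$
\langle z,\tilde\Sigma_\lambda^{-1}z\rangle_H=\langle h,\tilde\Sigma_\lambda h\rangle_H+2\langle h,d\rangle_H+\langle d,\tilde\Sigma_\lambda^{-1}d\rangle_H .
$$

The first term has mean $\langle h,\Sigma_\lambda h\rangle_H=\langle z,\Sigma_\lambda^{-1}z\rangle_H$, and the second has mean zero. The third has mean at most

$$
\frac{\mathbb E\|d\|_H^2}{\lambda}\le\frac{\mathbb E\|h(x)K_x\|_H^2}{k\lambda}\le\langle h,\Sigma h\rangle_H\le\langle z,\Sigma_\lambda^{-1}z\rangle_H.\qquad∎
$$

From now on, write $P^\perp=I-\hat P$, $\Delta=\Sigma-\hat\Sigma$ and $\ell_*(x)=\langle K_x,\Sigma_\lambda^{-1}K_x\rangle_H$. The operators $P^\perp$ and $\Delta$ depend on the same sample. The next lemma decouples them.

**Lemma A.3 (Decoupling).** *Let $m$ be even with $m\lambda\ge2$. For every fixed $h=\sum_ic_ie_i\in H$,*

$$
\mathbb E\|P^\perp\Delta h\|_H^2\le\frac{24\lambda}m\sum_ic_i^2\min\{\mu_i/\lambda,\ D(\lambda)\}.
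$$

*Proof.* Let $\hat\Sigma^{(1)}$ and $\hat\Sigma^{(2)}$ be the empirical covariances of the two halves of the references, and let $d_a=(\Sigma-\hat\Sigma^{(a)})h$ for $a=1,2$. On the range of $P^\perp$ we have $\hat\Sigma\preceq\lambda I$. Also $\hat\Sigma_{\lambda/2}\succeq\frac12\hat\Sigma^{(2)}_\lambda$. Therefore

$$
P^\perp\preceq\tfrac{3\lambda}2\hat\Sigma_{\lambda/2}^{-1}\preceq3\lambda\big(\hat\Sigma^{(2)}_\lambda\big)^{-1}.
$$

The last operator is independent of $d_1$, so Lemma A.2 gives

$$
\mathbb E\|P^\perp d_1\|_H^2\le6\lambda\,\mathbb E\|\Sigma_\lambda^{-1/2}d_1\|_H^2\le\frac{12\lambda}m\mathbb E[\ell_*(x)h(x)^2].
$$

The same bound holds for $d_2$ by symmetry, and for $\Delta h=(d_1+d_2)/2$ by convexity.

Split $h=h'+h''$, where $h'$ collects the indices with $\mu_i\le\lambda D(\lambda)$. For $h'$ use $\ell_*\le1/\lambda$. For $h''$ use $|h''(x)|\le\|h''\|_H$ and $\mathbb E\ell_*=\mathcal N(\lambda)\le D(\lambda)$. This gives

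$$
\mathbb E[\ell_*h^2]\le\frac{2\|h'\|^2}{\lambda}+2D(\lambda)\|h''\|_H^2=2\sum_ic_i^2\min\{\mu_i/\lambda,D(\lambda)\}.\qquad∎
$$

## Appendix B: Proof of Main Results

### Proof of Proposition 4.1

We have $\|u-f_*\|^2=\sum_{\mu_i<2\lambda}\mu_i^{2r}\phi_i^2\le4^rR^2\lambda^{2r}$. If $r\le1/2$, then

$$
\lambda\|P^\perp u\|_H^2\le\lambda\sum_{\mu_i\ge2\lambda}\mu_i^{2r-1}\phi_i^2\le R^2\lambda^{2r},
$$

and the claim follows.

Now let $r>1/2$ and $m\lambda\ge2$. We may assume $u\ne0$. We use a series of the kind that appears in eigenspace perturbation theory (Davis and Kahan, 1970). Inverting $\Sigma$ on the span of $\{e_i:\mu_i\ge2\lambda\}$, define $u_l=(\lambda\Sigma^{-1})^lu$ and $h_l=\Sigma^{-1}u_l$ for $l\ge0$. Then $u_l=\hat\Sigma h_l+\Delta h_l$, and

$$
\|P^\perp\hat\Sigma h_l\|_H\le\lambda\|P^\perp h_l\|_H=\|P^\perp u_{l+1}\|_H .
$$

Since $\|u_l\|_H\le2^{-l}\|u\|_H$, iteration gives $\|P^\perp u\|_H\le\sum_{l\ge0}\|P^\perp\Delta h_l\|_H$.

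The squared coefficients of $h_l$ are at most $4^{-l}\mu_i^{2r-3}\phi_i^2$. Lemma A.3 and Minkowski's inequality yield

$$
\lambda\,\mathbb E\|P^\perp u\|_H^2\le\frac{96R^2\lambda^2\Gamma}{m},\qquad
\Gamma=\sup_{2\lambda\le\mu\le1}\mu^{2r-3}\min\{\mu/\lambda,D(\lambda)\}.
$$

If $r\le1$, then $\Gamma\le\lambda^{2r-3}$, so the bound is at most $48R^2\lambda^{2r}$.

If $r>1$, bound the minimum by $(\mu/\lambda)^{1-\zeta}D(\lambda)^\zeta$. The resulting power of $\mu$ is $2r-2-\zeta\ge0$. Hence $\lambda^2\Gamma\le\lambda^{1+\zeta}D(\lambda)^\zeta=Q^\zeta\lambda^\theta$. ∎

### Proof of Proposition 4.2

Write $D=D(\lambda)$.

**Step 1: the budget.** Lemma A.1 gives $\mathbb E\sum_t\chi_t\le\epsilon b$. By Markov's inequality, the stage stops in line 2 with probability at most $\epsilon$. Let $\tilde g$ be the output of the same procedure with the budget test removed. Then

$$
\mathbb E\|g^+-f_*\|^2\le\epsilon\|g-f_*\|^2+\mathbb E\|\tilde g-f_*\|^2. \tag{6}
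$$

The rest of the proof concerns this unrestricted run.

**Step 2: the effective step size.** Let $\mathcal G=\{x:\ell(x)\le\epsilon m/2\}$, which is the set where steps are allowed. Put $\tau(x)=\mathbf 1_{\mathcal G}(x)\,\eta\ell(x)/q(x)$. If $q(x)=0$, Lemma A.1 forces $K_x=0$. Every function in $H$ then vanishes at $x$, and we set $\tau(x)=0$.

On $\mathcal G$ we have $\ell\le m$, so Lemma A.1 gives

$$
\mathbf 1_{\mathcal G}\,\ell\le2m\lambda^{-1/\alpha}\omega,\qquad \mathbb E[\mathbf 1_{\mathcal G}\,\ell]\le2D. \tag{7}
$$

By (7), the definition of $q$ and the condition on $b$,

$$
\tau\le\max\Big\{\eta\,\mathbf 1_{\mathcal G}\,\ell,\ \frac{2D}{\epsilon^2b}\Big\}\le\frac12. \tag{8}
$$

**Step 3: descent.** Condition on the references. Let $\|h\|_A^2=\langle h,\hat\Sigma_\lambda h\rangle_H$, $\langle h,h'\rangle_{\mathcal G}=\int_{\mathcal G}hh'\,d\rho_{\mathcal X}$ and $\sigma_x^2=\mathrm{Var}(y\mid x)$. The triple $(x_t,y_t,\chi_t)$ is independent of $w_t$, and $\chi_t$ is independent of $y_t$ given $x_t$. Expanding the square therefore gives

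$$
\begin{aligned}
\mathbb E\big[\|w_{t+1}-u\|_A^2\mid w_t\big]={}&\|w_t-u\|_A^2-2\eta\langle w_t-f_*,w_t-u\rangle_{\mathcal G}\\
&+\eta\,\mathbb E_x\big[\tau(x)\big((w_t(x)-f_*(x))^2+\sigma_x^2\big)\big].
\end{aligned}
$$

We have $2\langle w_t-f_*,w_t-u\rangle_{\mathcal G}\ge\|w_t-f_*\|_{\mathcal G}^2-\|u-f_*\|^2$ and $\tau\le1/2$. So the right side is at most

$$
\|w_t-u\|_A^2-\frac\eta2\|w_t-f_*\|_{\mathcal G}^2+\eta\|u-f_*\|^2+\eta\,\mathbb E_x[\tau\sigma_x^2].
$$

Sum over $t$, use convexity and $\eta m=1/\epsilon$, and average over the references. This gives

$$
\mathbb E\|\bar w-f_*\|_{\mathcal G}^2\le2\epsilon\,\mathbb E\|w_1-u\|_A^2+2\|u-f_*\|^2+2\,\mathbb E[\tau\sigma_x^2]. \tag{9}
$$

**Step 4: the starting point.** Let $\|\cdot\|_m$ be the empirical $L^2$ seminorm on the references. The least squares fit in line 3 is an orthogonal projection for this seminorm. It maps $g$ to $w_1$ and $u$ to $\hat Pu$, so $\|w_1-\hat Pu\|_m\le\|g-u\|_m$.

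The ranges of $\hat P$ and $P^\perp$ are orthogonal for $\|\cdot\|_A$. On the first we have $\hat\Sigma_\lambda\preceq2\hat\Sigma$, and on the second $\hat\Sigma_\lambda\preceq2\lambda I$. Hence

$$
\|w_1-u\|_A^2\le2\|g-u\|_m^2+2\lambda\|P^\perp u\|_H^2 .
$$

Since $g$ and $u$ are fixed,

$$
\mathbb E\|w_1-u\|_A^2\le4\|g-f_*\|^2+4\mathcal B(\lambda,m). \tag{10}
$$

**Step 5: noise and skipped points.** Because $|f_*|\le M$, clipping gives

$$
\|\tilde g-f_*\|^2\le\|\bar w-f_*\|^2_{\mathcal G}+4M^2\rho_{\mathcal X}(\mathcal G^c).
$$

Combine this with (6) and (8)–(10), and use $2+8\epsilon\le3$. We obtain the claimed inequality with its last term replaced by

$$
Z=\frac2{\epsilon m}\mathbb E[\mathbf 1_{\mathcal G}\,\ell\,\sigma_x^2]+4M^2\,\mathbb P(x\notin\mathcal G). \tag{11}
$$

Outside $\mathcal G$ we have $\ell/(m+\ell)\ge\epsilon/3$. Lemma A.1 and Markov's inequality give $\mathbb P(x\notin\mathcal G)\le3D/(\epsilon m)$. Together with $\sigma_x^2\le M^2$ and (7), this yields $Z\le16M^2D/(\epsilon m)$.

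If $m\lambda\ge2/\epsilon$, then $\ell\le1/\lambda\le\epsilon m/2$ everywhere. In that case $\mathcal G=\mathcal X$ and $Z\le2\sigma^2/(\epsilon m\lambda)$. ∎

### Proof of Proposition 4.3

Let $U$ be the bracket in (3). For $1\le j\le J$ we have $2^{-j-2}N\ge1$, so $m_j\ge2^{-j-2}N$. Also $D(\lambda_j)=2^{-j}D(\lambda)$, so $b_j\ge4D(\lambda_j)/\epsilon^2$. If $N\lambda\ge8/\epsilon$, then $m_j\lambda_j\ge N\lambda/4\ge2/\epsilon$. Each stage uses points and coins independent of its input predictor. Hence Propositions 4.1 and 4.2 apply at every stage.

The terms at stage $j$ satisfy

$$
\lambda_j^{2r}=2^{2r\alpha j}\lambda^{2r},\qquad
\frac{D(\lambda_j)}{b_j}=\frac{D(\lambda)}n,\qquad
\frac{D(\lambda_j)}{m_j}\le\frac{4D(\lambda)}N,\qquad
\frac1{m_j\lambda_j}\le\frac4{N\lambda}.
$$

For $r>1$ we have $\theta\le2r-1$, so $\alpha\theta+1\le2r\alpha$ and $\lambda_j^\theta/m_j\le4\cdot2^{2r\alpha j}\lambda^\theta/N$.

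Let $\mathcal E_j$ be the expected error after stage $j$, and let $\mathcal E_{J+1}=\|f_*\|^2\le R^2$. Since $9\epsilon\le2^{-2r\alpha-1}$,

$$
\mathcal E_j\le2^{-2r\alpha-1}\mathcal E_{j+1}+C'2^{2r\alpha j}U,
$$

where $C'$ depends only on $r$ and $\epsilon$. Unrolling gives $\mathcal E_1\le2^{-2r\alpha J}R^2+2^{2r\alpha+1}C'U$.

Finally, $2^{-J}\le8/n\le\lambda^{1/\alpha}$ by the condition on $n$. So the first term is at most $R^2\lambda^{2r}$. ∎

### Proof of Theorem 4.4

Note that $2r/\beta=2r+1/\alpha$. The definition of $\bar\lambda$ gives $\bar\lambda\ge n^{-\alpha}$ and $\sigma^2\bar\lambda^{-1/\alpha}/n\le\bar\lambda^{2r}$. Depending on which entry attains the minimum in $\Psi_{\rm pool}$, it also gives one of the following:

1. $\bar\lambda\ge1/N$ and $\sigma^2/(N\bar\lambda)\le\bar\lambda^{2r}$;
2. $M^2\bar\lambda^{-1/\alpha}/N\le\bar\lambda^{2r}$.

If $r>1/2$, the second case also implies $\bar\lambda\ge1/N$, because $M\ge1$ and $2r+1/\alpha>1$. Moreover $\nu\ge\max\{n^{-\alpha},1/N\}$ and $c_0\ge8/\epsilon$. So $\lambda_*$ satisfies the conditions of Proposition 4.3.

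Suppose that $\lambda_*=c_0\bar\lambda$. The inequalities above bound the first three terms of (3) by a constant times $\bar\lambda^{2r}$. The fourth term is present only for $r>1$. Then $\bar\lambda\le\nu$, so it is $\lesssim\Psi_{\rm mix}$.

Otherwise $r>1$ and $\lambda_*=c_0\nu$ with $\nu<\bar\lambda$. The definition of $\nu$ gives $\sigma^2\nu^{-1/\alpha}/n\le\nu^\theta/N$ and $\sigma^2/(N\nu)\le\nu^\theta/N$. Hence (3) is $\lesssim\bar\lambda^{2r}+\nu^\theta/N=\Psi$. ∎

## Appendix C: Proof of the Lower Bound

### C.1 A testing lemma

Fix distinct points $z_0$ and $z_{i,\pm}$ for $i=1,\dots,k$. Fix also numbers $0<p\le1/k$, $0\le\delta\le1/2$, $0<a\le v$ and $c,c'\in\mathbb R$. For $\xi\in\{-1,0,1\}^k$ define $\rho_\xi$ as follows.

- The point $z_{i,\pm}$ has mass $p(1\pm\delta\xi_i)/2$. Its label lies in $\{c-v,c+v\}$ and has mean $c\pm a\xi_i$.
- The point $z_0$ has mass $1-kp$ and label $c'$.

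Let $f_\xi$ be the regression function. For $\xi\in\{\pm1\}^k$, the average noise variance is $kp(v^2-a^2)$.

**Lemma C.1.** *Let $t\ge\min\{n/k,Np\}$. If $Np\delta^2\le1/16$ and $ta^2\le v^2/16$, then every learner has error at least $kpa^2/8$ under some $\rho_\xi$ with $\xi\in\{\pm1\}^k$.*

*Proof.* We may assume that no pool index is queried twice. Let $P_\xi$ be the law of the transcript, which consists of the inputs, the learner's randomness and the answers. Let $T_i$ count the queries whose input is $z_{i,+}$ or $z_{i,-}$. Then $\sum_iT_i\le n$ and $\mathbb E_\xi T_i\le Np$, so $k^{-1}\sum_i\mathbb E_\xi T_i\le t$.

For $\xi\in\{\pm1\}^k$, let $\xi^{i,0}$ be $\xi$ with its $i$th coordinate set to zero. The chain rule and $\mathrm{KL}\le\chi^2$ give

$$
\mathrm{KL}(P_\xi\|P_{\xi^{i,0}})\le Np\delta^2+\frac{a^2}{v^2}\,\mathbb E_\xi T_i .
$$

Averaged over uniform $(\xi,i)$, this is at most $1/8$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(P_\xi,P_{\xi^{i,0}})$ is at most $1/4$. By the triangle inequality, the average total variation distance between $P_\xi$ and the law with $\xi_i$ flipped is at most $1/2$. Any estimate of the signs therefore errs with average probability at least $1/4$.

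Estimate $\xi_i$ by the sign of $\hat f(z_{i,+})-\hat f(z_{i,-})$, breaking ties arbitrarily. When this is wrong, the squared errors at the two points sum to at least $2a^2$. Each point has mass at least $p/4$. So the risk averaged over $\xi$ is at least $k\cdot\frac14\cdot\frac p4\cdot2a^2=kpa^2/8$. ∎

We apply the lemma to families with $Np\delta^2\le1/16$ that have the following property, for some numbers $S$ and $\bar v$. Whenever $kpa^2\le S$ and $a\le v\le\bar v$, the constants $c,c'$ can be chosen so that every $\rho_\xi$ with $\xi\in\{\pm1\}^k$ satisfies Assumptions 2 and 3 and $|y|\le M$.

Let $\mathfrak r$ be the minimax risk for the linear kernel. Such a family gives two bounds:

$$
\mathfrak r\gtrsim\min\{S,\ kp\bar v^2\}\qquad\text{if }\min\{n/k,Np\}\le1/16, \tag{12}
$$

$$
\mathfrak r\gtrsim\min\{S,\ \sigma^2/t,\ kp\bar v^2/t\}\qquad\text{if }t\ge1\text{ and }t\ge\min\{n/k,Np\}. \tag{13}
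$$

For (12), take $a^2=v^2=\min\{S/(kp),\bar v^2\}$, which makes the labels noiseless. For (13), we may assume $\sigma>0$. Take $v^2=\min\{\sigma^2/(kp),\bar v^2\}$ and $a^2=\min\{S/(kp),v^2/(16t)\}$. In both cases Assumption 4 holds and Lemma C.1 applies.

In the rest of this appendix, $e_0,e_1,\dots$ denotes the standard basis of $\ell^2$.

### C.2 The terms $\Psi_{\rm lab}$ and $\Psi_{\rm pool}$

Given $k$ and $p\le1/k$, let $\mu=\min\{p,k^{-\alpha}\}$. Take $\delta=c=c'=0$, $z_0=0$ and $z_{i,\pm}=\pm\sqrt{\mu/p}\,e_i$. Then $\Sigma=\mu\sum_{i=1}^ke_i\otimes e_i$, so $\mathrm{Tr}(\Sigma^{1/\alpha})=k\mu^{1/\alpha}\le1$.

The function $f_\xi$ is an eigenfunction of $\mathcal L$ with eigenvalue $\mu$ and squared norm $kpa^2$. We may therefore take

$$
S=\min\{p,k^{-\alpha}\}^{2r},\qquad\bar v=M .
$$

**(a)** Let $k=16n$ and $p=1/k$. Then (12) gives $\mathfrak r\gtrsim n^{-2r\alpha}$.

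**(b)** Suppose that $(\sigma^2/n)^\beta>n^{-2r\alpha}$. Then $k_0=(n/\sigma^2)^{1/(2r\alpha+1)}$ lies in $[1,n]$. Let $k=\lceil k_0\rceil$, $p=1/k$ and $t=n/k$. Then (13) gives

$$
\mathfrak r\gtrsim\min\{k^{-2r\alpha},\sigma^2k/n\}\gtrsim(\sigma^2/n)^\beta .
$$

Together, (a) and (b) show that $\mathfrak r\gtrsim\Psi_{\rm lab}$.

For the pool term, let $k=\lceil(N/M^2)^{1/(2r\alpha+1)}\rceil$ and $Y=\min\{1,(M^2/N)^\beta\}$. Then $1\le k\le N$, $k^{-2r\alpha}\gtrsim Y$ and $kM^2/N\ge Y$.

**(c)** Let $p=1/(16N)$. Then (12) gives $\mathfrak r\gtrsim\min\{N^{-2r},Y\}$.

**(d)** Let $p_0=(\sigma^2/N)^{1/(2r+1)}\le1$. If $p_0<1/N$, then $p_0^{2r}$ is dominated by $N^{-2r}$. Otherwise let $p=\min\{p_0,1/k\}$ and $t=Np\ge1$. We have $\sigma^2/t\ge p_0^{2r}$ and $kpM^2/t=kM^2/N$. So (13) gives $\mathfrak r\gtrsim\min\{p_0^{2r},Y\}$.

Since $N^{-2r}\le1$ and $p_0^{2r}\le1$, parts (c) and (d) show that $\mathfrak r\gtrsim\Psi_{\rm pool}$.

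### C.3 The term $\Psi_{\rm mix}$

Let $r>1$. In this family the target is an eigenfunction with a large eigenvalue. It is hard to learn because it depends on imbalances of $\rho_{\mathcal X}$ that are too small to detect from the pool.

Given $p\in[1/(16N),1]$, set

$$
k=\lfloor p^{-1/\alpha}\rfloor,\qquad\delta^2=\frac1{64Np},\qquad\kappa=2^{-\alpha/2},\qquad z_{i,\pm}=\kappa(e_0\pm e_i).
$$

Then $kp\le1$, $\delta\le1/2$, and the points lie in the unit ball. If $r<3/2$, let $z_0=0$ and $\pi=kp$. If $r\ge3/2$, let $z_0=\kappa e_0$ and $\pi=1$. In both cases $\pi$ is the total mass of the nonzero points.

For $\xi\in\{\pm1\}^k$, put $\bar\xi=k^{-1/2}\sum_i\xi_ie_i$ and $d=p\delta\sqrt k$. Then

$$
\Sigma=\kappa^2\Big(\pi\,e_0\otimes e_0+p\sum_{i=1}^ke_i\otimes e_i+d\,(e_0\otimes\bar\xi+\bar\xi\otimes e_0)\Big).
$$

By (4), $\mathrm{Tr}(\Sigma^{1/\alpha})\le\frac12(\pi^{1/\alpha}+kp^{1/\alpha})\le1$.

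On the span of $e_0$ and $\bar\xi$, the operator $\Sigma/\kappa^2$ has matrix $\begin{pmatrix}\pi&d\\d&p\end{pmatrix}$, where $0<d\le\pi$ and $p\le\pi$. Let $\mu\in(\pi,2\pi]$ be its top eigenvalue and $(1,s)$ the corresponding eigenvector. Neither depends on $\xi$. The eigenvalue equations give $s=d/(\mu-p)$ and $\mu-p\ge\mu-\pi=ds$. Hence

$$
\frac d{2\pi}\le s\le1 .
$$

For $c>0$, let $f_\xi=(c/\kappa)\langle e_0+s\bar\xi,\cdot\rangle$. Then $f_\xi(z_{i,\pm})=c\pm a\xi_i$ with $a=cs/\sqrt k$, and $c'=f_\xi(z_0)$ does not depend on $\xi$. So the family has the form required in Section C.1.

The function $f_\xi$ is an eigenfunction of $\mathcal L$ with eigenvalue $\kappa^2\mu\ge\kappa^2\pi$, and $\|f_\xi\|^2\le4c^2\pi$. Assumption 2 therefore holds whenever

$$
c\le c_{\max}:=\tfrac12\kappa^{2r}\pi^{r-1/2}.
$$

Since $c_{\max}\le1/2$, we may take $\bar v=1/2$ and

$$
S=p\,c_{\max}^2s^2\gtrsim kp\,\pi^{2r-3}p^2\delta^2=(kp)^\zeta\frac p{64N}\gtrsim\frac{p^\theta}N .
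$$

The last step uses $k\ge p^{-1/\alpha}/2$. Note also that $kp\ge p\ge p^\theta/N$. There are three cases.

**Case 1: $\nu=\max\{n^{-\alpha},1/N\}$.** Take $p=\max\{(16n)^{-\alpha},1/(16N)\}$, so that $p\ge16^{-\alpha}\nu$. Either $k=16n$ or $Np=1/16$. So (12) gives $\mathfrak r\gtrsim\nu^\theta/N$.

**Case 2: $\nu\le1$, and $\nu$ equals one of the last two entries in its definition.** Take $p=\nu$. Then $k\le n$ and $Np\ge1$, so $t=\min\{n/k,Np\}\ge1$. Also $\sigma^2\le\nu^{\theta+1}\le kp$, and

$$
\frac{\sigma^2}t\ge\max\Big\{\frac{\sigma^2\nu^{-1/\alpha}}{2n},\ \frac{\sigma^2}{N\nu}\Big\}\ge\frac{\nu^\theta}{2N}.
$$

So (13) gives $\mathfrak r\gtrsim\nu^\theta/N$.

**Case 3: $\nu>1$.** Then $\nu$ equals its third entry. Hence $\nu^\theta/N=\sigma^2\nu^{-1/\alpha}/n\le\sigma^2/n\le\Psi_{\rm lab}$, and Section C.2 applies.

This proves $\mathfrak r\gtrsim\Psi$. Theorem 4.4 with $\epsilon=2^{-2r\alpha}/18$ gives the matching upper bound, which completes the proof of Theorem 5.1. ∎

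### C.4 Proof of Corollary 5.2

Let $\sigma=0$ and fix $M$. Then $\Psi_{\rm pool}$ has order $N^{-\max\{2r,\beta\}}$. This is $O(n^{-2r\alpha})$ exactly when $N=\Omega(n^{\min\{\alpha,2r\alpha+1\}})$, which settles $r\le1$.

For $r>1$ we have $\Psi_{\rm mix}\ge n^{-\alpha\theta}/N$, so $N=\Omega(n^{\alpha(2r-\theta)})$ is necessary. Since $2r-\theta\ge1$, this condition implies $N=\Omega(n^\alpha)$. Then $\nu=O(n^{-\alpha})$ and $\Psi_{\rm pool}=O(n^{-2r\alpha})$, so the condition is also sufficient. Substituting the value of $\theta$ gives $\gamma$. ∎

## Appendix D: Proofs of the Extensions

**Proof of Theorem 6.1.** Suppose that $\sigma_x^2\le\sigma^2$ and $m\lambda\ge2/\epsilon$. Then $\mathcal G=\mathcal X$, and (7) and (11) give $Z\le4\sigma^2D(\lambda)/(\epsilon m)$. So when $N\lambda\ge8/\epsilon$, the bound (3) holds with $W(\lambda)=\sigma^2D(\lambda)$. Since $N\ge n$, this term is absorbed by $\sigma^2D(\lambda)/n$.

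Take $\lambda=c_0(\Psi')^{1/(2r)}$. As in the proof of Theorem 4.4, this level is admissible and $\sigma^2D(\lambda)/n\lesssim\Psi'$. Moreover, either $N\lambda\ge8/\epsilon$ or $M^2D(\lambda)/N\lesssim\Psi'$. The upper bound follows.

For the lower bound, the instances in (a) and (c) of Section C.2 are noiseless. Those in (b) have $kp=1$, so $v\le\sigma$. All of them belong to the restricted class. ∎

**Proof of Theorem 6.2.** The upper bounds use Assumption 3 only through (2) and Lemma A.1. For the new score, the first claim of that lemma is an equality. The second follows from (5) with $\varphi(t)=\lambda^{1/\alpha}t/(t+\lambda)$, which gives

$$
\mathbb E\,\omega(x)\le\frac{\lambda^{1/\alpha}\mathcal N(\lambda)}m\le\frac Qm .
$$

The lower bounds remain valid because the class has been enlarged. ∎
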